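# Minimal redundancy of formulations of the density matrix problem with large basis sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Closed-shell electronic structure problems with $N$ electron pairs and $K$ basis functions are posed either in terms of density matrices, with linearly dependent constraints, or in terms of orbitals, with $N(N-1)/2$ redundant variables. We ask whether other variables and constraints can be less degenerate. We allow every smooth equality-constrained formulation whose feasible set is a compact connected manifold, satisfies Abadie's constraint qualification and creates no spurious KKT points. For $N\ge2$ and $K-N\ge 3N^2$, we prove that the KKT matrix of every such formulation has nullity at least $N(N-1)/2$, so the orbital formulation is optimal. A formulation with fewer redundant variables needs more than $(K-N-3N^2)/2$ redundant equations. Moreover, for every $C^1$ objective, its approximate KKT points represent a set of density matrices of Hausdorff dimension greater than $(K-N-4N^2)/2$. If each density matrix is represented only once, both numbers exceed $N(K-N)/16$ for all $K\ge 2N\ge4$.

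**Keywords** Constrained optimization · Density matrix · Grassmann manifold · Constraint qualifications · Approximate KKT points · Characteristic classes

## 1 Introduction

A closed-shell electronic structure calculation places $N$ pairs of electrons in a space spanned by $K$ basis functions. With an orthonormal basis, the problem is

$$\text{Minimize } f(X)\quad\text{subject to}\quad X\in\mathcal G, \tag{1}$$

where

$$\mathcal G=\{X\in\mathbb R^{K\times K}\mid X=X^T,\ X^2=X,\ \operatorname{Trace}(X)=N\}. \tag{2}$$

We write $M=K-N$ and assume throughout that $2\le N\le M$. The set $\mathcal G$ is a Grassmann manifold of dimension $d=NM$.

Francisco, Martínez, Martínez and Pisnitchenko [1] solve (1) by Inexact Restoration. They observe that the gradients of the constraints in (2) are linearly dependent and that even the constant rank condition fails. To show that minimizers are nevertheless Karush-Kuhn-Tucker (KKT) points, they pass to the orbital formulation

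$$\text{Minimize } f(CC^T)\quad\text{subject to}\quad C^TC=I,\quad C\in\mathbb R^{K\times N}. \tag{3}$$

The constraints of (3) satisfy the Linear Independence Constraint Qualification (LICQ). However, $C$ and $CQ$ give the same density matrix for every orthogonal $Q$, so no solution is isolated [2].

Both defects make the KKT matrix of Newton's method singular. Its nullity is at least $d$ for (1) and at least $N(N-1)/2$ for (3). Many other formulations are conceivable, using Plücker coordinates, partial sets of orbitals, auxiliary variables or unrelated systems of equations. How small can the nullity be made?

Section 2 defines *admissible* formulations. These have smooth equality constraints, a compact connected feasible manifold, Abadie's constraint qualification and no spurious KKT points. No symmetry or algebraic structure is required. An admissible formulation has a number $k$ of redundant variables and a number $r$ of redundant equations. At a nondegenerate solution, its KKT matrix has nullity $k+r$. We prove the following.

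- If $M\ge3N^2$, then $k+r\ge N(N-1)/2$, so (3) is optimal. Equality forces LICQ, and forces the representatives of a density matrix to have the Betti numbers of a union of copies of $SO(N)$.
- If $k<N(N-1)/2$, then $r>(M-3N^2)/2$. Thus, for fixed $N$, saving even one redundant variable costs a number of redundant equations that grows linearly with $K$. This order is attained.
- If $k<N(N-1)/2$, then for every $C^1$ objective the approximate KKT points represent a subset of $\mathcal G$ of Hausdorff dimension greater than $(M-4N^2)/2$.
- If each density matrix has only one representative, both $r$ and that dimension exceed $d/16$, with no further restriction on $K$.

The closest earlier results are topological. The existence of a formulation with $k=r=0$ amounts to stable parallelizability of $\mathcal G$ or of its double cover. This was decided by Trew and Zvengrowski [3] for $\mathcal G$, and by Miatello and Miatello [4] and Sankaran and Zvengrowski [5] for the cover. In our range it holds only for $(N,K)=(2,4)$ and $(3,6)$. Work on vector fields on these manifolds, surveyed in [6], also concerns $k=0$. We know of no earlier bound that gives more than $k+r\ge1$ for arbitrary formulations.

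Levin, Kileel and Boumal [7] characterize the parametrizations that create no spurious stationary points. Lim and Ye [8] determine the smallest ambient dimension of equivariant models of Grassmann and Stiefel manifolds, which is a different measure of economy. Approximate KKT points, and the constraint qualifications under which they are KKT points, are studied in [9, 10].

Our main argument borrows the use of finite free complexes over a polynomial ring from the cohomological theory of transformation groups [11]. Here no group acts on the formulation. We show that, in low degrees, the constraints force its cohomology to behave as if $SO(N)$ acted freely on it.

The remaining sections are the following:

- Section 2: Formulations are defined and translated into vector bundles.
- Section 3: Two algebraic lemmas are proved.
- Section 4: The lower bounds for arbitrary admissible formulations are obtained.
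- Section 5: One-to-one formulations are treated.
- Section 6: The set of approximate KKT points is estimated.
- Section 7: Limitations and open questions are discussed.

**Notation**

- $\mathbb S^K$ is the space of symmetric $K\times K$ matrices, and $\Delta_n=n(n-1)/2$.
- Smooth means $C^\infty$, and $Dh$ is the Jacobian of $h$.
- $Y\in\mathcal G$ is *stationary* if it is a critical point of $f|_{\mathcal G}$. These are the KKT points of (1) [1, Theorem 3.1].
- Two vector bundles are *stably isomorphic* if they become isomorphic after adding trivial bundles, possibly of different ranks.
- $\rho(W)$ is the least rank of a bundle stably isomorphic to the tangent bundle $TW$.
- $c(\eta)=\sum_j c_j(\eta)$ is the total Chern class of $\eta\otimes\mathbb C$ in real cohomology, and $w(\eta)$ is the total Stiefel-Whitney class. Both are multiplicative, and their components of index greater than the rank of $\eta$ vanish [12].
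- $\mathcal H^s$ is the $s$-dimensional Hausdorff measure.

## 2 Admissible formulations

A *formulation* consists of an open set $\mathcal O\subset\mathbb R^p$ and smooth maps $h:\mathcal O\to\mathbb R^m$ and $\varphi:\mathcal O\to\mathbb S^K$, such that $W=h^{-1}(0)$ is nonempty and $\varphi(W)\subset\mathcal G$. It replaces (1) by

$$\text{Minimize } f(\varphi(z))\quad\text{subject to}\quad h(z)=0. \tag{4}$$

The maps $h$ and $\varphi$ do not depend on $f$.

**Definition 2.1** A formulation is *admissible* if:

1. $W$ is a compact connected smooth submanifold, and $T_zW=\ker Dh(z)$ for all $z\in W$.
2. For every linear $f$, the map $\varphi$ sends KKT points of (4) to stationary points of (1).

Its numbers of *redundant variables* and *redundant equations* are

$$k=\dim W-d,\qquad r=m-(p-\dim W).$$

The equality in the first condition is Abadie's constraint qualification. It makes the KKT points of (4) coincide with the critical points of $f\circ\varphi$ on $W$. LICQ holds exactly when $r=0$.

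The orbital formulation, with one equation for each entry on or above the diagonal of $C^TC-I$, has $(k,r)=(\Delta_N,0)$. For the density matrix formulation, take the independent entries of $X^2-X$ on the open set $\{X\in\mathbb S^K: |\operatorname{Trace}(X)-N|<1/2\}$. It is admissible by [1, Lemma 3.1] and has $(k,r)=(0,d)$.

Compactness cannot be omitted. A finite atlas of $\mathcal G$ already gives an unconstrained problem in $d$ variables, on a disjoint union of open sets.

The first assertion of the next lemma is a case of [7, Theorem 2.4].

**Lemma 2.1** *For an admissible formulation, $\varphi:W\to\mathcal G$ is a submersion, and hence a fibre bundle whose fibres are closed $k$-manifolds. If $f$ is $C^2$ and $(z,\lambda)$ is a KKT pair of (4), with Hessian of the Lagrangian $H$, then*

$$\begin{pmatrix}H&Dh(z)^T\\ Dh(z)&0\end{pmatrix}$$

*has nullity $k+r+\delta$, where $\delta$ is the nullity of the Hessian of $f|_{\mathcal G}$ at $\varphi(z)$.*

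*Proof* Suppose that $D\varphi(z)T_zW\ne T_{\varphi(z)}\mathcal G$. Choose a nonzero tangent matrix $B$ orthogonal to this image. For $f(X)=\operatorname{Trace}(BX)$, the point $z$ is KKT and $\varphi(z)$ is not stationary, a contradiction. So $\varphi$ is a proper submersion, and Ehresmann's theorem makes it a fibre bundle.

A vector $(u,\mu)$ is in the kernel of the KKT matrix if and only if $u\in T_zW$ and $Hu=-Dh(z)^T\mu$. Such a $\mu$ exists exactly when $Hu\perp T_zW$, and it then ranges over an affine space of dimension $r$. On $T_zW$, the form $H$ is the Hessian of $f\circ\varphi|_W$. This is the pullback by the surjection $D\varphi(z)$ of the Hessian of $f|_{\mathcal G}$, so its nullity is $k+\delta$. □

**Lemma 2.2** *Every admissible formulation satisfies $r\ge\rho(W)$. Conversely, every submersion from a closed connected manifold $W$ onto $\mathcal G$ arises from an admissible formulation with $r=\rho(W)$.*

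*Proof* Let $\nu$ be the normal bundle of $W$. The Jacobian embeds $\nu$ in $W\times\mathbb R^m$, with a complement $\xi$ of rank $r$. Both $\nu\oplus\xi$ and $\nu\oplus TW$ are trivial, so $\xi$ is stably isomorphic to $TW$.

Conversely, embed $W$ in $\mathbb R^p$ with $p>2\dim W$, and take $\xi$ of rank $\rho(W)$ stably isomorphic to $TW$. The bundle $\nu\oplus\xi$ is stably trivial and has rank greater than $\dim W$, so it is trivial [13]. On a tubular neighborhood, define $h(z+v)$ as the image of $v\in\nu_z$ in a trivialization of $\nu\oplus\xi$, and put $\varphi(z+v)=\varphi(z)$. Both conditions of Definition 2.1 hold. □

## 3 Two algebraic lemmas

The first lemma will be applied to the Chern classes of $T\mathcal G$. Let $n\ge2$ and $a=\lfloor n/2\rfloor$. Given $x=(x_1,\dots,x_a)$, let $t_1,\dots,t_n$ be the list $\pm x_1,\dots,\pm x_a$, followed by $0$ if $n$ is odd. For a positive integer $L$, define polynomials $q_j(x)$ by

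$$\frac{\prod_{i=1}^n(1+t_is)^L}{\prod_{i,j=1}^n\bigl(1+(t_i+t_j)s\bigr)}=\sum_{j\ge0}q_j(x)s^j, \tag{5}$$

with $q_j=0$ for $j<0$. For variables $v_1,\dots,v_k$, and with $v_0=1$, put

$$\Phi_j(x,v)=\sum_{l=0}^k q_{j-l}(x)\,v_l. \tag{6}$$

**Lemma 3.1** *Let $\rho$ be an integer with $0\le\rho\le L-2n$, and let $D=k+\rho+n(n+3)/2$. If $x\in\mathbb C^a$ and $v\in\mathbb C^k$ satisfy $\Phi_j(x,v)=0$ for $\rho<j\le D$, then $x=0$.*

*Proof* Factor

$$\sum_{l=0}^kv_ls^l=\prod_{l=1}^k(1+\alpha_ls),\qquad \sum_{j=0}^{\rho}\Phi_j(x,v)s^j=\prod_{l=1}^{\rho}(1+\beta_ls),$$

where some $\alpha_l$ and $\beta_l$ may vanish. By hypothesis, the first polynomial multiplied by (5) agrees with the second up to order $s^D$. Taking logarithms gives

$$\sum_l\alpha_l^e+L\sum_it_i^e-\sum_l\beta_l^e-\sum_{i,j}(t_i+t_j)^e=0,\qquad e=1,\dots,D. \tag{7}$$

At most $k+n+\rho+n(n+1)/2=D$ distinct numbers are raised to powers in (7). By the Vandermonde determinant, each nonzero one has total coefficient zero.

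Suppose that $x\ne0$. Among the nonzero $t_i$, choose a value $\tau$ of largest multiplicity $\mu$. We count the pairs $(i,j)$ with $t_i+t_j=\tau$. At most $n\mu$ of them have $t_j\ne0$, since for each $i$ there are at most $\mu$ choices of $j$. At most $(n-1)\mu$ of them have $t_j=0$. Hence the total coefficient of $\tau$ is at least

$$L\mu-\rho-(2n-1)\mu\ \ge\ L-2n+1-\rho\ \ge\ 1,$$

a contradiction. □

For the second lemma, let $R=\mathbb R[g_1,\dots,g_a]$ be graded, with generators of positive even degrees $d_i$. Let $R^+$ be the ideal they generate, and put $\Delta=\sum_i(d_i-1)$. A *dg module* is a cochain complex on which $R$ acts by chain maps.

Let $\Lambda$ be the exterior algebra on generators $e_i$ of degrees $d_i-1$. For a dg module $C$, the Koszul complex $C\otimes\Lambda$ has the differential extended by $\mathrm de_i=g_i$. We use three standard facts; see [14, Sect. 6] for free resolutions of dg modules.

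(F1) The complex $C\otimes\Lambda$ is obtained by taking successively the mapping cones of $g_1,\dots,g_a$. So the construction preserves quasi-isomorphisms. If $H(C)$ has a top nonzero degree $t$, the long exact sequences show that $H(C\otimes\Lambda)$ has top nonzero degree $t+\Delta$.

(F2) A dg module $A$ in nonnegative degrees has a *minimal resolution*. This is a quasi-isomorphism $\varepsilon:P=R\otimes U\to A$, where $U$ is a nonnegatively graded vector space and $\mathrm dU\subset R^+\otimes U$. It is built by adding generators of degree $j$ that fill the cokernel in $H^j$ and kill the kernel in $H^{j+1}$. Composition with $\varepsilon$ is a bijection from homotopy classes of $R$-linear chain maps $P\to P$, of any given degree, to homotopy classes of such maps $P\to A$.

(F3) If $P=R\otimes U$ has the form in (F2), then $H(P\otimes\Lambda)\cong U$. Indeed, $R\otimes\Lambda\to\mathbb R$ is a quasi-isomorphism, and $P\otimes_R\mathbb R=U$ has zero differential.

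**Lemma 3.2** *Let $A$ be a graded commutative differential algebra in nonnegative degrees, with $H^0(A)\ne0$ and a graded algebra map from $R$ to its cocycles. Let $k\ge0$ and $M\ge\max\{2,5k\}$. Assume that:*

1. *$H^j(A\otimes\Lambda)$ is finite-dimensional for $j\le k$ and zero for $k<j<M$.*
2. *There are classes $v_l\in H^{2l}(A)$, $l=1,\dots,k$, that satisfy a set of homogeneous polynomial equations with coefficients in $R$, each of total degree at most $M-k$.*
3. *Every complex solution $(g,v)$ of these equations has $g_1=\dots=g_a=0$.*

*Then $k\ge\Delta$. If $k=\Delta$, the part of $H(A\otimes\Lambda)$ in degrees at most $k$ is isomorphic to $H^0(A)\otimes\Lambda$ as a graded vector space.*

*Proof* Take a minimal resolution $\varepsilon:P=R\otimes U\to A$. By (F1) and (F3), $U\cong H(A\otimes\Lambda)$. Define

$$P'=R\otimes U^{\le k}.$$

By minimality, the differential of a generator involves only generators of lower degree. So $P'$ is a dg submodule, and it is finitely generated. By Assumption 1, $P'$ and $P$ coincide in degrees below $M$. Looking at the images of the generators, we obtain:

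$$\text{every } R\text{-linear map } P\to P \text{ of degree less than } M-k \text{ preserves } P'. \tag{8}$$

Represent $v_l$ by a cocycle. By (F2), multiplication by this cocycle lifts, up to homotopy, to an $R$-linear chain map $\hat v_l:P\to P$. Its degree is at most $2k<M-k$, so it preserves $P'$.

Multiplication by a coboundary $\mathrm d\beta$ is null-homotopic on $A$, the homotopy being multiplication by $\beta$. Therefore, by (F2), each polynomial of Assumption 2, evaluated at the $\hat v_l$ in any order, is null-homotopic on $P$. The same holds for each commutator $\hat v_l\hat v_{l'}-\hat v_{l'}\hat v_l$, since the two cocycles commute in $A$. These maps have degree at most $M-k$, because $4k\le M-k$. Their homotopies have degree one less, so they preserve $P'$ by (8).

Thus $H(P')$ is a module over the commutative ring $R[v_1,\dots,v_k]$, and it is annihilated by the polynomials of Assumption 2. By Assumption 3 and the Nullstellensatz, a power of each $g_i$ annihilates $H(P')$. Since $R$ is Noetherian, $H(P')$ is finitely generated over $R$. Hence it is finite-dimensional. It is nonzero, because $H^0(P')=H^0(A)$.

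Let $t\ge0$ be its top degree. By (F1), $H(P'\otimes\Lambda)$ is nonzero in degree $t+\Delta$. By (F3), this cohomology is $U^{\le k}$. Therefore $t+\Delta\le k$.

If $k=\Delta$, then $t=0$. The projection $P'\to U^0\cong H^0(A)$ is then a quasi-isomorphism of dg modules, with $R^+$ acting as zero on the target. By (F1), $U^{\le k}\cong H^0(A)\otimes\Lambda$. □

## 4 Lower bounds for arbitrary formulations

All the bounds of this section come from the following theorem.

**Theorem 4.1** *Let $W$ be a closed connected manifold, let $\varphi:W\to\mathcal G$ be a submersion with fibre $F$ of dimension $k$, and let $\rho=\rho(W)$. Assume that $2\le n\le N$ and*

$$k\le\Delta_n,\qquad \rho\le M-N,\qquad 3k+2\rho+n^2+3n\le M. \tag{9}$$

*Then $k=\Delta_n$, and $F$ has the Betti numbers of a disjoint union of copies of $SO(n)$.*

*Proof* Let $\widetilde{\mathcal G}_n$ be the manifold of oriented $n$-planes in $\mathbb R^{n+M}$. Let $\gamma$ be its tautological bundle and $\gamma^\perp$ the orthogonal complement. Map $\widetilde{\mathcal G}_n$ to $\mathcal G$ by sending a plane with projection matrix $X$ to $X\oplus I_{N-n}$. Pulling back $W$ gives a closed manifold $W'$, fibred over $\widetilde{\mathcal G}_n$ with fibre $F$. We use the same symbols for bundles and for their pullbacks to $W'$.

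Let $R$ be the ring of invariant polynomials of $SO(n)$. It is a polynomial ring on $a=\lfloor n/2\rfloor$ generators. Their degrees are $4,8,\dots,4a$ if $n$ is odd, and $4,8,\dots,4a-4,\,2a$ if $n$ is even. In both cases $\Delta=\Delta_n$. We identify $R$ with the Weyl-invariant polynomials in $x_1,\dots,x_a$, each $x_i$ having degree 2. In particular, the polynomials $q_j$ of (5) lie in $R$.

Let $A$ be the de Rham algebra of $W'$. A metric connection on $\gamma$ gives the Chern-Weil map $R\to A$. The last inequality in (9), together with $2k\le n^2$, gives $M\ge\max\{2,5k\}$. We verify the three assumptions of Lemma 3.2.

Let $E\to W'$ be the bundle of oriented orthonormal frames of $\gamma$. Chevalley's theorem on principal bundles with compact connected structure group [15, Chap. IX] gives

$$H(A\otimes\Lambda)\cong H^*(E;\mathbb R).$$

The compact manifold $E$ also fibres, with fibre $F$, over the Stiefel manifold of orthonormal $n$-frames in $\mathbb R^{n+M}$. That base is $(M-1)$-connected. By the Serre spectral sequence, the restriction

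$$H^j(E;\mathbb R)\to H^j(F;\mathbb R) \tag{10}$$

is injective for $j<M$ and bijective for $j<M-1$. Since $\dim F=k$, Assumption 1 holds.

The tangent bundle of $\mathcal G$ pulls back to $(\gamma\oplus\mathbb R^{N-n})\otimes\gamma^\perp$. Since $\gamma\oplus\gamma^\perp$ is trivial of rank $n+M$, we have

$$c(\gamma\otimes\gamma^\perp)=\frac{c(\gamma)^{n+M}}{c(\gamma\otimes\gamma)},\qquad c(\gamma^\perp)=c(\gamma)^{-1}.$$

So, on $W'$,

$$c(T\mathcal G)=\frac{c(\gamma)^L}{c(\gamma\otimes\gamma)},\qquad L=M-N+2n.$$

The Chern roots of $\gamma\otimes\mathbb C$ are the $t_i$. Hence $c_j(T\mathcal G)$ is the image of $q_j$ in $H(A)$.

Let $\eta=\ker D\varphi$, a bundle of rank $k$, and put $v_l=c_l(\eta)\in H^{2l}(A)$. Since $TW\cong\varphi^*T\mathcal G\oplus\eta$, the pullback of $c_j(TW)$ is the class $\Phi_j$ defined by (6). As $TW$ is stably isomorphic to a bundle of rank $\rho$,

$$\Phi_j=0\ \text{ in } H(A)\qquad\text{for }\rho<j\le D:=k+\rho+n(n+3)/2.$$

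These equations have degree at most $2D$, and the last inequality in (9) says that $2D\le M-k$. This is Assumption 2.

Every complex value of $(g_1,\dots,g_a)$ comes from some $x\in\mathbb C^a$, because $\mathbb C[x]$ is integral over $R\otimes\mathbb C$. Also $\rho\le M-N=L-2n$. Thus Lemma 3.1 gives Assumption 3.

Lemma 3.2 now yields $k\ge\Delta_n$, so $k=\Delta_n$. Since $k<M-1$, the last assertion of that lemma and (10) give $H^*(F;\mathbb R)\cong H^0(A)\otimes\Lambda$. Finally, $\Lambda\cong H^*(SO(n);\mathbb R)$ as graded vector spaces. □

We can now answer the question of the introduction for large bases.

**Theorem 4.2** *Assume that $K-N\ge3N^2$. Every admissible formulation satisfies*

$$k+r\ge\frac{N(N-1)}2 .$$

*So, for every $C^2$ objective, its KKT matrix has nullity at least $N(N-1)/2$ at every KKT pair. The orbital formulation attains this nullity at nondegenerate solutions. If $k+r=N(N-1)/2$, then $r=0$ and the fibres of $\varphi$ have the Betti numbers of a disjoint union of copies of $SO(N)$.*

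*Proof* Suppose that $k+r\le\Delta_N$. By Lemma 2.2, $\rho(W)\le r\le\Delta_N\le M-N$. If $k<\Delta_N$, then $3k+2r\le3\Delta_N-1$, and so

$$3k+2\rho(W)+N^2+3N\le 3N^2-\frac{(N-1)(N-2)}2\le M.$$

Theorem 4.1 with $n=N$ gives $k=\Delta_N$, a contradiction. Thus $k=\Delta_N$ and $r=0$.

For $N\ge3$ we have $3\Delta_N+N^2+3N\le3N^2$, so Theorem 4.1 also gives the Betti numbers. For $N=2$, the fibre is a closed curve or a finite union of closed curves. The statements on the nullity follow from Lemma 2.1. □

Some restriction on $K$ is necessary. For $(N,K)=(2,4)$, the double cover of $\mathcal G$ is $S^2\times S^2$, which gives a formulation with $k=r=0$.

The next theorem describes the cost of using fewer redundant variables than (3).

**Theorem 4.3** *Consider an admissible formulation.*

1. *If $k<\Delta_N$, then $r\ge\rho(W)>(M-3N^2)/2$.*
2. *If LICQ holds, then $k\ge\Delta_n$ for every $n\le N$ such that $3n^2\le M$.*

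*Moreover, there is an admissible formulation with $k=\Delta_N-1$ and $r\le2K-4$.*

*Proof* If $k<\Delta_n$, then

$$3k+n^2+3n\le\frac{5n^2+3n}2-3\le3n^2.$$

By Theorem 4.1, it follows that either $\rho(W)>M-N$ or $2\rho(W)>M-3n^2$. For $n=N$, each alternative implies the first statement. For $\rho(W)=0$ and $3n^2\le M$, both are impossible, which proves the second statement.

For the last claim, let $W$ consist of the pairs formed by an oriented 2-plane in $\mathbb R^K$ and an orthonormal $(N-2)$-frame perpendicular to it. Let $\varphi$ assign to a pair the projection onto its span. This $SO(K)$-equivariant map is a submersion, and its fibres have dimension $\Delta_N-1$.

The manifold $W$ fibres over the manifold $B$ of oriented 2-planes, which has dimension $2K-4$. The vertical tangent bundle of this fibration is stably isomorphic to the sum of $N-2$ copies of the pullback of $\gamma^\perp$. So $TW$ is stably a pullback from $B$. Every bundle over $B$ is stably isomorphic to one of rank at most $\dim B$ [13]. Hence $\rho(W)\le2K-4$, and Lemma 2.2 applies. □

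## 5 One-to-one formulations

If $\varphi$ is one-to-one on $W$, it is a diffeomorphism onto $\mathcal G$, and so $r\ge\rho(\mathcal G)$. This covers every admissible rewriting of (2) in the original variables. Stiefel-Whitney classes, the classical tool for this invariant [6], give a bound of order $d$ for all sizes of the basis.

**Proposition 5.1** *We have $\rho(\mathcal G)>d/16$. If $\binom KN$ is odd, then $\rho(\mathcal G)=d$.*

*Proof* The manifold $\mathcal G$ has $\binom KN$ Schubert cells. If this number is odd, so is the Euler characteristic. Then $w_d(T\mathcal G)\ne0$ [12], and $\rho(\mathcal G)=d$.

In general, let $q$ be the largest power of 2 with $2q\le N$, so that $q>N/4$. The interval $[M-N+q,\,M]$ contains at least $q+1$ consecutive integers. One of them, $M'$, has binary digit 0 in the position of weight $q$. By Lucas' theorem, $\binom{q+M'}{q}$ is odd. Therefore the Grassmann manifold $\mathcal G'$ of $q$-planes in $\mathbb R^{q+M'}$ satisfies $w_{qM'}(T\mathcal G')\ne0$.

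Embed $\mathcal G'$ in $\mathcal G$ by $X\mapsto X\oplus I_{N-q}\oplus0_{M-M'}$. With $\gamma$ the tautological bundle of $\mathcal G'$,

$$T\mathcal G|_{\mathcal G'}\cong(\gamma\oplus\mathbb R^{N-q})\otimes(\gamma^\perp\oplus\mathbb R^{M-M'}).$$

Since $T\mathcal G'\cong\gamma\otimes\gamma^\perp$ and $w(\gamma^\perp)=w(\gamma)^{-1}$, we obtain

$$w(T\mathcal G')=w(T\mathcal G|_{\mathcal G'})\,w(\gamma)^e,\qquad e=(N-q)-(M-M')\ge0.$$

The right side vanishes in degrees above $\rho(\mathcal G)+eq$. Hence

$$\rho(\mathcal G)\ge q(M'-e)=q(M-N+q)>\frac N4\cdot\frac M4 .$$

□

In particular, when $\binom KN$ is odd, no admissible one-to-one formulation has fewer redundant equations than $X^2=X$.

## 6 Approximate KKT points

Let $\psi$ be a $C^1$ function on $\mathcal O$. A point $z\in W$ is an *approximate KKT* (AKKT) point of $\psi$ if there are $z_i\to z$ and $\lambda_i\in\mathbb R^m$ with

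$$\nabla\psi(z_i)+Dh(z_i)^T\lambda_i\to0 .$$

These are the points that can be approached while passing the usual residual test with arbitrarily small tolerances [9].

For the equations $X^2=X$, this test says nothing about the objective. Let $Y\in\mathcal G$ and $X=(1+\epsilon)Y$ with $\epsilon>0$. The derivative $E\mapsto XE+EX-E$ has eigenvalues $1+2\epsilon$, $\epsilon$ and $-1$, so it is invertible. Thus every feasible point is AKKT for every objective.

The next theorem shows how much of this behavior survives any change of the equations. Its proof starts from a shifted version of the external penalty argument of [9].

**Theorem 6.1** *Consider an admissible formulation and let $\rho=\rho(W)$. For every $C^1$ function $\psi$ on $\mathcal O$, the set $Z$ of AKKT points satisfies $\mathcal H^\rho(Z)>0$.*

*Proof* Let $\nu$ be the normal bundle of $W$, of rank $b\ge1$. We first prove that

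$$\bigcup_{z\in W}Dh(z)\nu_z=\bigcup_{z\in Z}Dh(z)\nu_z. \tag{11}$$

Since $Dh$ is injective on $\nu$, there are $\alpha>0$ and a compact tubular neighborhood $\mathcal C\subset\mathcal O$ of $W$ on which $\|h\|\ge\alpha\operatorname{dist}(\cdot,W)$. Fix $z_0\in W$ and $v_0\in\nu_{z_0}$. For small $\epsilon>0$, let $y_\epsilon$ minimize

$$\psi(y)+\epsilon^{-4}\|h(y)-h(z_0+\epsilon v_0)\|^2$$

over $\mathcal C$. Comparison with $y=z_0+\epsilon v_0$ gives

$$h(y_\epsilon)=\epsilon Dh(z_0)v_0+O(\epsilon^2). \tag{12}$$

Hence $y_\epsilon=z_\epsilon+\epsilon v_\epsilon$, where $z_\epsilon\in W$ and the vectors $v_\epsilon\in\nu_{z_\epsilon}$ are bounded. In particular, $y_\epsilon$ is interior to $\mathcal C$. So $\nabla\psi(y_\epsilon)+Dh(y_\epsilon)^T\lambda_\epsilon=0$ for some $\lambda_\epsilon$.

Let $(z,v)$ be a limit point of $(z_\epsilon,v_\epsilon)$ as $\epsilon\to0$. Then $z\in Z$. Dividing (12) by $\epsilon$ gives $Dh(z)v=Dh(z_0)v_0$. This proves (11). It also shows that $Z$ is nonempty, which settles the case $\rho=0$.

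Now suppose that $\rho\ge1$ and $\mathcal H^\rho(Z)=0$. We use the elementary fact that the product of an $\mathcal H^s$-null set with $\mathbb R^j$ is $\mathcal H^{s+j}$-null. Put $\ell=b+\rho-1$ and

$$S=\{Dh(z)v\mid z\in Z,\ v\in\nu_z,\ \|v\|=1\}.$$

Local trivializations of $\nu$ show that $\mathcal H^\ell(S)=0$. Also, $0\notin S$.

Consider the matrices $\Pi\in\mathbb R^{\ell\times m}$ that annihilate some $u\in S$. If $u_i\ne0$, the equation $\Pi u=0$ gives the $i$th column of $\Pi$ as a smooth function of $u$ and the other columns. So these matrices are covered by locally Lipschitz images of subsets of $S\times\mathbb R^{\ell(m-1)}$. They form a set of Lebesgue measure zero.

Choose $\Pi$ outside this set. By (11), $\Pi Dh(z)$ is injective on $\nu_z$ for every $z\in W$. Thus $\nu$ embeds in a trivial bundle of rank $\ell$. Its complement has rank $\rho-1$ and is stably isomorphic to $TW$, contrary to the definition of $\rho$. □

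**Corollary 6.1** *Consider an admissible formulation and any $C^1$ function $f$ on $\mathbb S^K$. Let $Z$ be the set of AKKT points of (4).*

1. *If $k<N(N-1)/2$, then $\varphi(Z)$ has Hausdorff dimension greater than $(K-N-4N^2)/2$.*
2. *If $\varphi$ is one-to-one on $W$, then $\varphi(Z)$ has Hausdorff dimension greater than $N(K-N)/16$. If, in addition, $\binom KN$ is odd, then $\varphi(Z)$ has positive volume in $\mathcal G$.*

*Proof* Locally, $\varphi$ is a projection with $k$-dimensional fibres. So Theorem 6.1 gives $\dim\varphi(Z)\ge\rho(W)-k$. The first statement follows from Theorem 4.3 and $2k<N^2$. The second follows from Proposition 5.1 and Theorem 6.1. □

For example, a linear objective whose gradient has distinct eigenvalues has only $\binom KN$ stationary points. When $K-N\ge4N^2$, every admissible formulation with fewer redundant variables than (3) has, for this objective, AKKT points that represent uncountably many nonstationary density matrices.

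## 7 Final remarks

For $K-N\ge3N^2$, the $N(N-1)/2$ orbital rotations account for exactly the least possible degeneracy of an admissible formulation. Removing any of this redundancy from the variables moves it into the constraints. For $K-N\ge4N^2$, it also produces spurious AKKT points for every objective with finitely many stationary points.

These results concern the KKT system and its residual test. They do not prevent the success of methods that use the geometry of $\mathcal G$. The method of [1] works in the tangent spaces, computes its multipliers by an explicit formula and stops when $Y\nabla f(Y)-\nabla f(Y)Y$ is small at a feasible $Y$. Corollary 6.1 shows that, in the density matrix variables, no admissible rewriting of the constraints can make the general-purpose test as reliable as this one.

We have not determined the least value of $k+r$ when $K-N<3N^2$. This includes, for large $N$, the range $2N\le K\le10N$ considered typical in [1]. There, Proposition 5.1 gives a bound of order $N^2$ for one-to-one formulations. For arbitrary formulations satisfying LICQ, Theorem 4.3 gives only about $(K-N)/6$. Whether a bound of order $N^2$ holds for all admissible formulations in that range remains open. Formulations with inequality constraints have not been considered.
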